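# Competitive Power Control for Packet Streaming over Unknown Stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter streams packets over a wireless link and pays for power, for backlog, and for packets that miss a head-of-line (HOL) deadline. It observes the current interference but knows nothing about its law. We show that pricing each transmission by the age of the HOL packet competes with a clairvoyant controller on every stationary channel. No Markov, mixing or ergodic assumption is needed.

For a stored stream with any positive non-decreasing backlog cost, the competitive ratio is at most 24 whenever a drop costs no more than holding one packet for a full deadline. For larger drop costs and deadlines of at least two slots, we determine the worst-case ratio up to a constant factor.

We then allow arbitrary arrivals, independent of the channel, with linear backlog cost and a benchmark that carries a fraction $1/K$ of extra traffic. The optimal ratio is $\Theta(\sqrt K)$ without deadlines. It is $\Theta(K)$ with a finite deadline of at least two slots, under the same condition on the drop cost.

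## 1. Introduction

A wireless transmitter can save power by waiting for a better channel, but waiting delays the stream. The right choice depends on how the interference evolves. A bad state should be waited out under fast fading and overpowered under slow fading. Optimal controllers are therefore computed from a channel model, which is hard to estimate and changes with location.

Master and Bambos [1] studied this problem for packets with HOL deadlines. They characterized the optimal policy under fixed interference and used it to design schemes that ignore the interference transition matrix. In simulations, these schemes tracked the optimum under both slow and fast fading. This raises a basic question: can one controller, given no channel statistics, be provably close to optimal on all channels at once?

We answer this question for stationary channels, first in the model of [1] and then with packet arrivals. Our controller does not learn the channel. Once a packet has waited $x$ slots, it accepts any transmission opportunity priced below a multiple of $x$. By stationarity, the channel it faces from then on has the same law as the one it faced on arrival. This allows a comparison, for every $x$, with a copy of the optimal controller started $x$ slots late.

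### 1.1 Related Work

Berry and Gallager [2] established the asymptotic trade-off between power and delay on fading links. Neely approached optimal trade-offs without knowing the channel probabilities [3] and bounded the convergence time for i.i.d. channels [4]. These results bound the excess over the minimum power needed for stability, with constants that depend on the system. Universal scheduling [5] allows arbitrary sample paths. It compares with a finite lookahead, at an additive loss that grows with the lookahead.

Multiplicative guarantees for delay plus energy are known when the power function does not vary with time, by Bansal, Chan and Pruhs [6] and Andrew, Lin and Wierman [7]. Varying prices are harder. Searching for a low adversarial price costs the square root of the price range [8], and two of our lower bounds adapt that argument. Without waiting costs, even known i.i.d. prices can admit no finite ratio against a prophet [9].

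Using HOL delay as a scheduling weight is an established idea [10]. On ON/OFF downlinks, oldest-packet-first policies have optimal delay exponents under suitable channel assumptions [11], and max-weight has order-optimal delay under independence [12]. Balancing payments against accumulated waiting is the classical rent-or-buy principle. Giving the benchmark extra traffic is a form of resource augmentation [13]. To our knowledge, no earlier result bounds delay plus energy within a channel-independent factor of the clairvoyant optimum on all stationary channels.

### 1.2 Contributions

Let $D$ be the deadline, $C_d$ the drop cost, and $\eta>0$ the cost of holding one packet for one slot. We prove the following ratios on every stationary channel.

| Setting | Ratio achieved | Lower bound |
|---|---|---|
| Stored stream, any non-decreasing backlog cost | $16+\min\{8C_d/(\eta D),\sqrt{2C_d/\eta}\}$ | Same order, for $D\ge2$ and constant backlog cost |
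| Arrivals, finite $D$ | $\big(\sqrt K+\sqrt{1+C_d/D}\big)^2$ | $\Omega(K)$, for $D\ge 2$ |
| Arrivals, no deadline | $(1+K^{1/4})^2$ | $\Omega(\sqrt K)$ |

In the last two rows, each packet costs one unit per slot, arrivals are independent of the channel, and the benchmark carries one extra packet per $K$. The lower bounds hold for randomized policies, even against a causal benchmark that knows the transition matrix.

### 1.3 Extended Model Applications

The method also covers two models without errors or deadlines. One is a link with a convex rate-power curve, as in [2]. This includes speed scaling of unit jobs under an unknown stationary electricity price. The other is a downlink with channel inversion, where the ratio does not depend on the number of users.

### 1.4 Paper Outline

Section 2 gives the model. Section 3 analyzes a controller with a fixed price. Section 4 builds the age-priced schemes and proves the upper bounds. Section 5 proves the lower bounds and the extensions, and Section 6 concludes.

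## 2. System Model and Optimal Control

### 2.1 Stationary Wireless Channel

The interference $(i_t)_{t\ge1}$ is any stationary process: the law of $(i_{t+\sigma})_{t\ge1}$ is the same for all integers $\sigma\ge0$. A Markov chain started in equilibrium is an example.

In slot $t$ the transmitter sees $i_t$ and chooses a power $p_t$ from a finite set $\mathcal P$. The attempt succeeds if $U_t\le s(p_t,i_t)$. Here $s\in[0,1]$ is known and non-decreasing in the power. The $U_t$ are i.i.d. uniform on $(0,1)$ and independent of the interference.

### 2.2 System Dynamics and Costs

There are $B$ packets with integer arrival times $0\le r_1\le\dots\le r_B$. Packet $j$ is available from slot $r_j+1$, and its *age* in slot $t$ is $t-r_j$. The arrival times are arbitrary but fixed. Random arrivals independent of $(i_t,U_t)_{t\ge1}$ are covered by conditioning. A *stored stream*, which is the case treated in [1], has $r_j=0$ for all $j$.

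Packets are served in order, with one attempt per slot. The HOL packet is dropped after $D$ failures, where $D\in\{1,2,\dots,\infty\}$. Write $T_j$ for the slot in which packet $j$ is delivered or dropped, and $w_j=T_j-r_j$ for its delay.

A slot with backlog $b\ge1$ and power $p$ costs $C_b(b)+C_p(p)$, and a drop costs $C_d\ge0$. Both functions are non-decreasing, and $C_b(0)=0$. We normalize $C_p(\min\mathcal P)=0$ by moving this constant into $C_b(b)$ for $b\ge1$. All hypotheses on $C_b$ refer to the normalized cost, and we assume $\eta=C_b(1)>0$.

The expected cost of a policy is
$$J=H+G+C_dN,$$
where $H$ is the expected backlog cost, $G$ the expected power cost, and $N$ the expected number of drops. If $C_b(b)=b$, then $H=\mathbb E\sum_jw_j$.

### 2.3 Optimal Control Benchmarks

A *model-free* policy is causal and does not depend on the law of the interference. A *clairvoyant* policy knows all arrivals and the whole interference path in advance, but not the present or future $U_t$. Let $J^*$ be the infimal clairvoyant cost. It is at most the value of the dynamic program in [1].

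**Definition 1.** For an integer $K\ge1$, choose $\rho$ uniformly from $\{0,\dots,K-1\}$, independently of everything else. The *$K$-enlarged traffic* places behind each packet $j\equiv\rho\pmod K$ a copy with the same arrival time. Let $J_K^*$ be the infimal expected clairvoyant cost for this traffic.

In the proofs, starred quantities belong to an arbitrary clairvoyant *reference policy* of finite cost. Such a policy empties its buffer almost surely.

### 2.4 Drawbacks of Reacting to the Current Interference

Our examples use $\mathcal P=\{0,1\}$ and $C_p(1)=M$, with three types of state. In an *open* state both powers succeed. In a *blocked* state both fail. In a *toll* state power 1 succeeds and power 0 fails.

Take one packet, $\eta=1$, $C_d=0$ and $D=M^2$, where $M\ge2$ is an integer. Under fixed toll interference it is optimal to pay at once. Now let toll and open slots alternate, with a random phase. Applying the fixed-interference optimum to the current state costs at least $M/2$, while waiting costs at most 2.

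Some assumption on the channel is also necessary. Suppose the first slot is a toll, and the later slots are either all open or all blocked. Whatever its probability of paying, a model-free policy loses a factor $\Omega(M)$ on one of these two non-stationary channels.

## 3. An Illustrative Case: A Fixed Price

We first convert random transmission errors into random prices.

**Definition 2.** To *use price* $\lambda\ge0$ in state $i$ is to choose the largest minimizer of
$$C_p(p)-\lambda s(p,i),\qquad p\in\mathcal P.$$
Let $s_\lambda(i)$ be the resulting success probability. The *virtual price* of slot $t$ is
$$\pi_t=\inf\{\lambda\ge0:U_t\le s_\lambda(i_t)\}\in[0,\infty].$$
Under any policy, the *charge* $q_j$ of packet $j$ is $\pi_{T_j}$ if the packet is delivered, and 0 otherwise.

The fixed-interference optimum in [1] is a minimization of this form. The following calculation is a version of Myerson's payment identity [14].

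**Proposition 1.** *The process $(\pi_t)$ is stationary, and an attempt using price $\lambda$ succeeds exactly when $\pi_t\le\lambda$. Every clairvoyant policy satisfies $\mathbb E\sum_jq_j\le G$, with equality if it uses a price in every attempt.*

*Proof.* Stationarity is inherited from $(i_t,U_t)$. Fix $i_t=i$ and let $\Phi(\lambda)=\max_p\{\lambda s(p,i)-C_p(p)\}$. This function is convex and piecewise linear, with $\Phi(0)=0$ and right derivative $s_\lambda(i)$. Thus $s_\lambda(i)$ is non-decreasing and right-continuous in $\lambda$, which gives the success criterion.

For a power $p$ with $s=s(p,i)$,
$$\mathbb E\big[\pi_t\mathbf 1\{U_t\le s\}\big]=\int_0^\infty(s-s_\lambda(i))^+\,d\lambda=\sup_{\lambda\ge0}\{\lambda s-\Phi(\lambda)\}\le C_p(p).$$
Equality holds if $p$ attains the maximum in $\Phi(\lambda)$ for some $\lambda$. The interference, backlog and chosen power in slot $t$ are jointly independent of $U_t$. Conditioning on them and summing over $t$ completes the proof. ∎

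For the reference policy, let $n_\lambda$ be the number of charges exceeding $\lambda$, and $\ell_y$ the number of delays exceeding $y$. Then
$$\int_0^\infty\mathbb E n_\lambda\,d\lambda\le G^*,\qquad \int_0^\infty\mathbb E\ell_y\,dy=\mathbb E\sum_kw_k^*.\tag{1}$$

Now consider the policy that always uses price $\lambda$. Define
$$F_\lambda(u)=\min\big\{u+D,\ \inf\{t>u:\pi_t\le\lambda\}\big\},\qquad F_\lambda(\infty)=\infty.$$
This map is non-decreasing. The departure times of the policy are
$$W_0^\lambda=0,\qquad W_j^\lambda=F_\lambda\big(\max\{r_j,W_{j-1}^\lambda\}\big).$$
The next result limits how far these can lag behind the reference policy.

**Proposition 2.** *The following hold almost surely.*

*(a) For a stored stream, $W_m^\lambda\le T_n^*$ whenever $m+n_\lambda\le n\le B$.*

*(b) If the reference policy serves the $K$-enlarged traffic, then for all $y\ge0$,*
$$\#\{j:W_j^\lambda-r_j>y\}\le\ell_y+Kn_\lambda.$$

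*Proof.* Call reference packet $k$ *cheap* if $q_k^*\le\lambda$. A cheap packet is either dropped or delivered in a slot with $\pi_t\le\lambda$. In both cases, with $T_0^*=0$,
$$F_\lambda(\max\{r_k^*,T_{k-1}^*\})\le T_k^*.$$
Suppose $k_1<\dots<k_j$ are cheap and $r^*_{k_l}\ge r_l$ for each $l\le j$. Monotonicity of $F_\lambda$ and induction give
$$W_j^\lambda\le T^*_{k_j}.\tag{2}$$
This proves (a), since at least $m$ of the first $n$ reference packets are cheap.

For (b), let $\iota(j)$ be the position of original packet $j$ in the enlarged traffic. For counting purposes, regard all positions beyond its end as cheap. Put $k_0=\iota(0)=0$, and let $k_j$ be the first cheap position at or after $\max\{\iota(j),k_{j-1}+1\}$. The displacement $e_j=k_j-\iota(j)$ obeys
$$e_j=(e_{j-1}-d_j)^++m_j.$$
Here $d_j$ indicates that packet $j-1$ has a copy, and $m_j$ counts the non-cheap positions skipped at step $j$. No position is skipped twice, so $\sum_jm_j\le n_\lambda$.

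The copies divide the original packets into blocks of size at most $K$. Within a block, $e_j$ does not decrease. A block containing a positive displacement is therefore either followed by a unit decrement or is the last block, in which case $e_B\ge1$. The number of decrements plus $e_B$ equals $\sum_jm_j$, so there are at most $n_\lambda$ such blocks.

Hence all but $Kn_\lambda$ packets have $k_j=\iota(j)$. For these packets, (2) gives $W_j^\lambda-r_j\le w^*_{\iota(j)}$. ∎

No single price suits every channel. Stationarity lets a rising price inherit the performance of every fixed price.

**Proposition 3.** *Let $x,y\ge0$. Suppose a policy uses a price of at least $\lambda$ whenever the HOL packet has index at most $n$ and age greater than $x$. Then*
$$\mathbb P(w_n>x+y)\le\mathbb P(W_n^\lambda-r_n>y).$$
*If $x=0$, then $T_n\le W_n^\lambda$ on every sample path.*

*Proof.* Put $\sigma=\lfloor x\rfloor$ and $V_0=0$. Define $V_j=F_\lambda(u_j)$, where $u_j=\max\{r_j+\sigma,V_{j-1}\}$. We show by induction that $T_j\le V_j$ for $j\le n$.

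By the induction hypothesis, packet $j$ makes its first attempt by slot $u_j+1$, so it leaves by slot $u_j+D$. If it is present in a slot $t>u_j$, it is at the HOL with age at least $\sigma+1>x$. It is then delivered if $\pi_t\le\lambda$. Thus $T_j\le F_\lambda(u_j)$.

Finally, $V_n-\sigma$ is $W_n^\lambda$ computed from $(\pi_{t+\sigma})_{t\ge1}$. It has the same law as $W_n^\lambda$, and equals it when $\sigma=0$. ∎

## 4. Age-Priced Power Control Algorithm

Each of the two schemes below performs one minimization over $\mathcal P$ per slot and stores no channel history.

### 4.1 Age-Priced Power Control 1 (APPC1)

This scheme is for a stored stream. Let $\check C_b$ be the greatest convex minorant of $C_b$ on $\{0,\dots,B\}$. In slot $t$ with backlog $b$, APPC1 uses the price
$$\max\big\{(\check C_b(b)-\check C_b(b-1))\,t,\ \lambda_0\big\}.$$
The floor $\lambda_0$ is 0 if the first term of the minimum in Theorem 1 is at most the second. Otherwise $\lambda_0=\sqrt{2\eta C_d}$.

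**Theorem 1.** *For every stored stream, every non-decreasing $C_b$ with $\eta>0$, and every stationary channel, APPC1 satisfies*
$$J\le\left(2\gamma+\min\left\{\frac{\gamma C_d}{\eta D},\sqrt{\frac{2C_d}{\eta}}\right\}\right)J^*$$
*with $\gamma=8$. If $C_b(b)=\eta b$, one may take $\gamma=2$.*

*Proof.* We bound the backlog, power and drop costs in turn. For $1\le n\le B$ put
$$v_n=C_b(B-n+1)-C_b(B-n),\qquad a_n=\check C_b(B-n+1)-\check C_b(B-n).$$
Every policy has $H=\sum_nv_n\mathbb ET_n$. The $a_n$ are non-increasing. They are positive because $b\mapsto\eta b/B$ is a convex minorant of $C_b$.

We have $\sum_{n\le m}v_n\le\sum_{n\le m}a_n$, with equality when $\check C_b(B-m)=C_b(B-m)$. These equality indices include $0$ and $B$, and $a_n$ is constant between consecutive ones. Dividing by that constant on each stretch gives $\sum_{n\le m}v_n/a_n\le m$ for every $m$. Summation by parts now shows that
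$$\sum_n\frac{v_n}{a_n}z_n\le\sum_nz_n,\qquad \sum_na_nt_n\le\sum_nv_nt_n,\tag{3}$$
for all non-increasing $z_n\ge0$ and all non-decreasing $t_n$.

*Backlog.* We claim that
$$H\le\gamma(H^*+G^*).\tag{4}$$
Since $a_j\ge a_n$ for $j\le n$, Proposition 3 applies to packet $n$ with $\lambda=a_nx$.

In the linear case $a_n=\eta$, and Proposition 2(a) gives $\#\{j:W_j^\lambda>y\}\le\ell_y+n_\lambda$. Taking $x=y=z/2$ and using (1),
$$H\le\eta\int_0^\infty\mathbb E[\ell_{z/2}+n_{\eta z/2}]\,dz\le2H^*+2G^*.$$

In general, let $m=\lceil n/2\rceil$ and $u=\lfloor y\rfloor$. Note that $W_m^\lambda=F_\lambda^m(0)$, the $m$-fold iterate. If $F_\lambda^m(0)\le u$ and $F_\lambda^m(u)\le2u$, then $W_n^\lambda\le2y$. By stationarity these two conditions have equal probability. Therefore
$$\mathbb P(T_n>x+2y)\le\mathbb P(W_n^\lambda>2y)\le2\,\mathbb P(W_m^\lambda>y).$$

Let $Z_n$ be the $(\lfloor n/2\rfloor+1)$-th largest reference charge. If $Z_n\le\lambda$, then $m+n_\lambda\le n$, and Proposition 2(a) gives $W_m^\lambda\le T_n^*$. Hence
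$$\mathbb P(T_n>x+2y)\le2\,\mathbb P(T_n^*>y)+2\,\mathbb P(Z_n>a_nx).$$
Taking $x=z/2$ and $y=z/4$ and integrating over $z$,
$$\mathbb ET_n\le8\,\mathbb ET_n^*+4\,\mathbb EZ_n/a_n.$$
The sequence $Z_n$ is non-increasing and uses each charge at most twice, so $\sum_n\mathbb EZ_n\le2G^*$. Multiplying by $v_n$, summing, and applying (3) proves (4).

*Power.* The charge of packet $n$ is at most $a_nT_n+\lambda_0$. Every policy needs at least $B$ slots, so $H^*\ge\eta B$. Proposition 1 and (3) give
$$G\le H+\lambda_0H^*/\eta.\tag{5}$$

*Drops.* Each dropped packet occupies the HOL for $D$ slots, so $N\le H/(\eta D)$. When $\lambda_0=0$, this gives $J\le(2+C_d/(\eta D))H$, and (4) proves the first bound.

Now let $\lambda_0>0$. By Proposition 3 with $x=0$ and Proposition 2(a), at most $n_{\lambda_0}$ of our packets leave after slot $T_B^*$.

Every other packet that we drop occupies $D$ consecutive slots of $[1,T_B^*]$, all with $\pi_t>\lambda_0$. These windows are disjoint. Each contains a reference departure, because reference departures are at most $D$ slots apart. That departure is a drop or has a charge above $\lambda_0$. Consequently
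$$N\le N^*+2\,\mathbb En_{\lambda_0}\le N^*+2G^*/\lambda_0.$$
Together with (4) and (5), this gives
$$J\le(2\gamma+\lambda_0/\eta)H^*+(2\gamma+2C_d/\lambda_0)G^*+C_dN^*.$$
The choice $\lambda_0=\sqrt{2\eta C_d}$ proves the second bound. ∎

### 4.2 Age-Priced Power Control 2 (APPC2)

This scheme handles arrivals. It has a parameter $\theta>0$ and uses the price
$$\theta\times(\text{age of the HOL packet}).$$
It needs neither $B$ nor any information about future arrivals.

**Theorem 2.** *Let $C_b(b)=b$, let the channel be stationary, and fix any arrival sequence. For every $K\ge1$ and every clairvoyant policy serving the $K$-enlarged traffic, APPC2 satisfies*
$$\sqrt H\le\sqrt{H^*}+\sqrt{KG^*/\theta}.\tag{6}$$
*If $D=\infty$, it also satisfies*
$$\sqrt G\le\sqrt{G^*}+\sqrt{\theta H^*}.\tag{7}$$
*In particular:*

*(a) For any $D$, the choice $\theta=\sqrt{K(1+C_d/D)}$ gives $J\le\big(\sqrt K+\sqrt{1+C_d/D}\big)^2J_K^*$.*

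*(b) For $D=\infty$, the choice $\theta=\sqrt K$ gives $J\le(1+K^{1/4})^2J_K^*$.*

*Proof.* Propositions 3 and 2(b) give
$$\mathbb E\,\#\{j:w_j>x+y\}\le\mathbb E\ell_y+K\,\mathbb En_{\theta x}.$$
For $\alpha\in(0,1)$, take $x=\alpha z$ and $y=(1-\alpha)z$. Integrating over $z$ and using (1),
$$H\le\frac{H^*}{1-\alpha}+\frac{KG^*}{\alpha\theta}.$$
Optimizing over $\alpha$ proves (6).

Since $q_j\le\theta w_j$, we have $G\le\theta H$. Also $N\le H/D$. By (6) and the Cauchy–Schwarz inequality,
$$J\le(1+\theta+C_d/D)(1+K/\theta)(H^*+G^*),$$
which proves (a).

Now let $D=\infty$. Fix $x,y\ge0$ and put $\sigma=\lfloor x\rfloor$. Run the reference policy on the shifted data $(i_{t+\sigma},U_{t+\sigma})_{t\ge1}$, and translate its departures forward by $\sigma$. This assigns distinct slots $\tau_j>r_j+\sigma$ to the original packets.

Call packet $j$ *good* if $\tau_j\le r_j+\sigma+y$ and $\pi_{\tau_j}\le\theta x$, and *bad* otherwise. By stationarity, the expected number of bad packets is at most $\mathbb E\ell_y+\mathbb En_{\theta x}$. Call packet $j$ *expensive* if its APPC2 charge exceeds $\theta(x+y)$. Such a packet has $w_j>x+y$. We claim that there are no more expensive packets than bad ones.

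Split the packets into runs. A run starts at $k=1$ and at each $k$ with $T_{k-1}<r_k+\sigma$. Consider a run that starts at $k$ and whose last expensive packet is $j$.

Take a slot $t\in(r_k+\sigma,T_j]$, and let $l$ be the first index with $T_l\ge t$. Then $k\le l\le j$. We also have $t>r_l+\sigma$. For $l=k$ this is immediate, and for $l>k$ it follows from $t>T_{l-1}\ge r_l+\sigma$. So packet $l$ is at the HOL with age above $x$. If $\pi_t\le\theta x$, it is delivered in this slot and is not expensive.

Each good packet $g\in[k,j]$ supplies a different slot of this kind, because
$$r_k+\sigma<\tau_g\le r_j+x+y<T_j.$$
Thus $[k,j]$ contains at least as many non-expensive packets as good packets. Taking complements and summing over runs proves the claim.

It follows that
$$\mathbb E\,\#\{j:q_j>\theta(x+y)\}\le\mathbb E\ell_y+\mathbb En_{\theta x}.$$
Integrating as before gives $G\le\theta H^*/(1-\alpha)+G^*/\alpha$, and optimizing proves (7).

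For $\theta=\sqrt K$, inequalities (6) and (7) bound the vector $(\sqrt H,\sqrt G)$ coordinatewise by
$$(\sqrt{H^*},\sqrt{G^*})+K^{1/4}(\sqrt{G^*},\sqrt{H^*}).$$
The triangle inequality in $\mathbb R^2$ proves (b). ∎

Inequalities (6) and (7) hold against every reference policy at once. Without deadlines, a small enough $\theta$ therefore brings the power cost arbitrarily close to that of any such policy, at an explicit cost in delay.

## 5. Performance Limits and Extensions

### 5.1 Matching Lower Bounds

We use the open, toll and blocked states of Section 2.4. Each channel below moves deterministically around a cycle of distinct states, starting at a uniform position. It is therefore a stationary Markov chain, and a causal policy that knows the transition matrix $P$ knows its whole future.

Within each construction, all channels share one state space. A state records only a frame number, a position in the frame, and its type. States off the cycle are transient.

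**Theorem 3.** *There is an absolute constant $c>0$ with the following property. In each case below there is a finite-state system in which every model-free policy, even a randomized one that knows the arrivals, satisfies the stated bound on some stationary Markov channel.*

*(a) For $2\le D<\infty$, $C_d>0$, a stored stream, and $C_b(b)=\eta$ for $b\ge1$:*
$$J\ge c\min\{C_d/(\eta D),\sqrt{C_d/\eta}\}\,J^*.$$

*(b) For $2\le D<\infty$, any $C_d$, $C_b(b)=b$, and $K\ge5$: $\ J\ge cK\,J_K^*$.*

*(c) For $D=\infty$, $C_b(b)=b$, and sufficiently large $K$: $\ J\ge c\sqrt K\,J_K^*$.*

*On these channels, the clairvoyant benchmark equals the optimal cost of a causal policy that knows $P$ and the arrivals.*

*Proof.* In (a) and (b) we randomize the cycle and compare average costs. Some cycle then attains the ratio of the averages. In both parts every frame ends with an open slot, so each frame begins with a fresh deadline.

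**(a)** Put $f=\min\{1/D,\sqrt{\eta/C_d}\}$, $M=fC_d$ and $B=2m+1$. The cycle has $B$ frames. A *short* frame is a toll slot followed by an open slot. A *long* frame has $D-1$ blocked slots between the two.

Start from the law under which frames are long independently with probability $f$, and reweight it in proportion to the cycle length. This weight cancels the probability of the uniform starting position. Given the starting state, the other frames are therefore still long independently with probability $f$.

At most two packets leave per frame, so the policy is active at the toll slots of the $m$ frames after the initial one. At each it either pays $M$ or suffers a drop with probability $f$. Its average cost is at least $mfC_d$.

The benchmark pays exactly in long frames and drops nothing. It needs at most $2m$ frames after the initial one, so its average cost is at most
$$(D+1)\eta+M+2m\big[(2+fD)\eta+f^2C_d\big]\le(D+1)\eta+M+8m\eta.$$
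For large $m$, the ratio is at least $fC_d/(9\eta)$.

**(b)** Put $f=5/K$. A frame consists of $D-2$ blocked slots, a toll slot, an uncertain slot, and an open slot. The uncertain slot of frame $k$ is open if $\omega_k=1$ and blocked otherwise, where the $\omega_k$ are independent Bernoulli($f$) variables.

Let $n$ be a large multiple of $K$, and use a cycle of $6n$ frames. There are $B=(2+1/K)n$ packets, with
$$r_j=\left\lfloor\frac{(j-1)(D+1)}{2+1/K}\right\rfloor.$$

A frame releases at most three packets, and it releases three only if the toll is paid and $\omega_k=1$. Indeed, no drop can occur before the uncertain slot. Paying the toll restarts the deadline and so prevents a drop in that slot.

The benchmark pays exactly when $\omega_k=1$. Let $Q_k$ be its backlog at the start of frame $k$, numbering frames in order of appearance. If $Q_k\ge3$, it releases $2+\omega_k$ packets, counting drops. Hence
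$$Q_{k+1}\le\max\{Q_k-2-\omega_k,\,2\}+A_k,$$
where $A_k$ counts the enlarged arrivals in frame $k$. Any $m$ consecutive frames have at most $(2+4/K)m+3$ such arrivals. Unrolling the recursion gives
$$Q_k\le O(1)+\max_{0\le m<k}\ \sum_{l=k-m}^{k-1}(4/K-\omega_l).$$

The summands are independent and bounded, with mean $-1/K$. Hoeffding's inequality and a union bound over $m$ show that $\mathbb EQ_k$ is bounded in terms of $K$ alone. The benchmark finishes within $6n$ frames, since every frame after the last arrival removes a packet. Its average cost is thus at most $6n(fM+C)$, where $C>0$ depends only on $K$, $D$ and $C_d$. Choose $M=C/f$, so that this is $60nM/K$.

Now take a model-free policy. Let $Z$ be the expected number of tolls it pays in the first $n(D+1)$ slots, excluding the initial frame. It decides before seeing $\omega_k$, so its expected number of departures in these slots is at most $3+2n+fZ$.

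If $Z\ge n/10$, its cost is at least $nM/10$. Otherwise at least $n/(2K)-3$ packets remain on average. At most one leaves per slot, so Jensen's inequality gives a backlog cost of at least $\frac12(n/(2K)-3)^2$. This also exceeds $nM/10$ for large $n$. The ratio is at least $K/600$.

**(c)** Put $M=K^{3/2}$, $B=2K^2$ and $r_j=2(j-1)$. The cycle has $2K^2$ frames of two slots.

On channel I, the first slot is a toll in frames $1,\dots,K$ and is open elsewhere. The second slot is open when the frame number is a multiple of $K$ and is blocked elsewhere. Channel II also opens all second slots in frames $K+1,\dots,3K$.

A policy that uses a prescribed set of slots has backlog equal to the largest excess of arrivals over usable slots, among intervals ending at the current time. An interval of length $L$ has at most $(1+1/K)L/2+O(1)$ enlarged arrivals.

On channel I, paying every toll therefore keeps the backlog $O(1)$. Thus $J_K^*=O(K^2+KM)=O(K^{5/2})$.

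On channel II, never pay. The $K$ lost toll slots are followed by $2K-2\ge K$ additional open slots. The backlog is $O(K)$ in frames $1,\dots,3K$ and $O(1)$ elsewhere. Thus $J_K^*=O(K^2)$.

With probability $1/2$ the start lies in the second half of the cycle. The two channels then look identical until frame $K$ ends, and arrivals continue for at least $\lfloor K^2/4\rfloor$ further frames. Let $\mathcal A$ be the event that the start lies in the second half and the policy pays at least $K/2$ of the first $K$ tolls. This event has the same probability on both channels.

If $\mathbb P(\mathcal A)\ge1/4$, the cost on channel II is at least $KM/8=K^{5/2}/8$.

Otherwise, with probability at least $1/4$ the start lies in the second half and the policy ends frame $K$ with backlog at least $K/2-O(1)$. On channel I it can reduce this by at most $K/4+O(1)$ during the next $\lfloor K^2/4\rfloor$ frames. Its cost there is $\Omega(K^3)$. In both cases the ratio is $\Omega(\sqrt K)$. ∎

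Part (a) shows that the drop-cost term of Theorem 1 is necessary in general. Part (b) matches Theorem 2(a) whenever $C_d=O(KD)$, and part (c) matches Theorem 2(b). HOL deadlines therefore raise the exponent of $K$ from $1/2$ to $1$, even when drops are free. The cause is that a paid success may only replace a drop that was about to free the HOL anyway.

### 5.2 Convex Rate-Power Curves

Suppose that $n$ packets can be delivered in one slot, without error, at cost $c(n,i)\in[0,\infty]$. Assume $c(0,i)=0$ and that $c(\cdot,i)$ is convex. Let $D=\infty$ and $C_b(b)=b$. APPC2 now sends packets in order for as long as the marginal cost is at most $\theta$ times the age of the next packet.

**Corollary 1.** *In this model, (6), (7) and Theorem 2(b) hold for every stationary channel and fixed arrival sequence. If also $c(2n,i)\le\Lambda c(n,i)$ for all $n,i$ and some $\Lambda\ge2$, then $\theta=1$ gives $J\le4\Lambda J^*$, with no extra traffic.*

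*Proof.* Replace slot $t$ by opportunities at the times $t-2^{-n}$, $n\ge1$. Give the $n$-th opportunity the price $c(n,i_t)-c(n-1,i_t)$, taken as infinite when $c(n,i_t)=\infty$. These times are well ordered, and the prices are stationary under integer shifts. A policy that sends $n$ packets uses the first $n$ opportunities, so its charges sum to its power cost.

Measure ages and delays after rounding times up. Prices do not decrease within a slot, so APPC2 takes an opportunity exactly when its price is at most $\theta$ times the HOL age. The proofs of Propositions 2(b) and 3 and of Theorem 2 now apply with opportunities in place of slots. They need only that rounding is monotone and that $t>r_l+\sigma$ implies $\lceil t\rceil-r_l\ge\sigma+1$.

Finally, sending every copy together with its original shows that $J_1^*\le\Lambda J^*$. Apply Theorem 2(b) with $K=1$. ∎

### 5.3 Downlink Scheduling

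Now let each packet belong to a user. At most one packet is sent per slot, in any order. Delivery to user $u$ is error-free and costs $c(u,i_t)\in[0,\infty]$. Let $D=\infty$ and $C_b(b)=b$. In the enlarged traffic, a copy belongs to the same user as its original.

Call a packet *eligible* if its current cost is at most $\theta$ times its age. The scheduler sends an oldest eligible packet whenever one exists.

**Theorem 4.** *In this model, for any number of users, any stationary channel and any fixed arrivals, the choice $\theta=1/(2K)$ gives $J\le(2K+1)^2J_K^*$.*

*Proof.* Let the charge of a packet be its transmission cost, so that (1) holds. Put $L(z)=\mathbb E\,\#\{j:w_j>z\}$.

Shift the reference policy by $\sigma=\lfloor x\rfloor$, as in the proof of Theorem 2. Call a reference packet, original or copy, *good* if its delay in the shifted run is at most $y$ and its charge is at most $\theta x$.

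Consider our packets with $w_j>x+y$, together with their copies. Since $\rho$ is independent of our schedule, their expected number is $(1+1/K)L(x+y)$. Each good one supplies a different slot in $(r_j+x,r_j+x+y]$. In that slot packet $j$ is waiting and eligible, so we send a packet of age greater than $x$. Therefore
$$(1+2\theta)L(x+y)\le L(x)+\mathbb E\ell_y+\mathbb En_{\theta x}.$$

Put $y=\theta x$ and integrate over $0\le x\le X$:
$$\frac{1+2\theta}{1+\theta}\int_0^{(1+\theta)X}L(z)\,dz\le\int_0^XL(z)\,dz+\frac{H^*+G^*}{\theta}.$$
Both integrals are finite because $L\le B$. Subtracting and letting $X\to\infty$ gives $H\le(1+\theta)\theta^{-2}(H^*+G^*)$. Since $G\le\theta H$, we obtain $J\le(1+1/\theta)^2(H^*+G^*)$. ∎

## 6. Conclusions

On a stationary channel, a stored stream with moderate drop cost can be sent within a constant factor of the clairvoyant cost using no channel statistics. The age of the HOL packet carries enough information. With arrivals and linear backlog cost, the same idea attains the optimal dependence on the load margin, and HOL deadlines change that dependence from $\sqrt K$ to $K$.

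We have not determined the best absolute constants. The lower bounds use periodic chains with many states, so better ratios may hold on rapidly mixing channels. Nonlinear backlog costs with arrivals, and downlinks with random transmission errors, are not covered.
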